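\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem*{thmformal}{Theorem 1}
\newtheorem{asm}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}_s}
\newcommand{\te}{\tilde{\varepsilon}}
\newcommand{\sg}{\tilde{\nabla}}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Weak-to-Strong Feature Elicitation:\\ A Short Proof from a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weak-to-strong (W2S) training, a pre-trained model learns from the labels of a weaker one.
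The main theorem of Awano and Suzuki (2026) states that online SGD on such labels recovers a feature hidden in an $s$-dimensional task subspace.
Its proof follows two coupled processes through three stages of training.
We give a short proof with one potential, one martingale and no stages.
It also improves the bounds: alignment $1-\te$ is reached with $\tilde O(s\te^{-1}\log^2(s/\te))$ samples at a constant learning rate, and $\te$ may be as small as the square of the supervision error, up to logarithmic factors.
The printed theorem needs two corrections concerning signs, one of which is a label shift for certain links of degree at least $20$.
We prove the corrected theorem and show by counterexamples that neither correction can be omitted.
\end{abstract}

\section{Introduction}

A strong model fine-tuned on a weak model's outputs can outperform its supervisor \citep{burns}.
\citet{as} explain this by feature learning in a two-layer network.
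Pre-training has located an $s$-dimensional subspace $V_\kappa\subset\R^d$ containing the target direction $\theta_\kappa$, and weak supervision identifies the direction within it.
Their Theorem~1 states that a constant fraction of the target neurons reach alignment $1-\te$ after
\begin{equation}\label{eq:old}
\tilde\Theta\bigl(s^{3/2}\vee s\te^{-1}\log\te^{-1}\vee\te^{-2}\log\te^{-1}\bigr)
\end{equation}
steps of online SGD.

The difficulty is that a neuron $w$ can leave the subspace.
The original proof tracks the alignment $z=\theta_\kappa^\top w$ and the squared distance $D$ from $w$ to $V_\kappa$, and bounds the effect of $D$ on the drift of $z$ by an additive error $\tilde O(D)$.
Since $z$ starts near $s^{-1/2}$, it must keep $D$ below that scale.
This takes $\tilde O(s^{1/2})$ time blocks, followed by an amplification stage and a final stage with its own learning rate and a decay estimate for $D$.

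We observe that the effect of $D$ is multiplicative.
The population objective is a polynomial in $(z,D)$ that is even in $z$, and the drift of $z$ is $\tilde\Omega(z(1-z^2))$ as soon as $D\le1/\polylog(d)$.
A constraint this mild can be enforced by a penalty, and the whole trajectory is controlled by
\begin{equation}\label{eq:U}
U(w)=\log\frac{1+\varepsilon-z}{z}+\Lambda D,\qquad \Lambda=\polylog(d),\quad \varepsilon=\tilde\Theta(\te).
\end{equation}

\paragraph{Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{A proof without stages.}
A one-step estimate for $U$ and a short induction replace the nine trajectory lemmas of the original proof.
We use no lemma of that paper.
Beyond elementary facts, we need only the Burkholder--Doob inequality and Gaussian hypercontractivity.
\item \textbf{Sharper bounds.}
The terms $s^{3/2}$ and $\te^{-2}$ disappear from \eqref{eq:old}, the accuracy floor is squared, and the initial value of $D$ need only be inverse polylogarithmic (Theorem~\ref{thm:main}).
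\item \textbf{Two corrections to the statement.}
The sign condition on the neurons must start at degree $2$, and the mean of the label must have the right sign.
Without either, the conclusion can fail for every learning-rate schedule (Proposition~\ref{prop:fail}).
\end{itemize}

\paragraph{Related work}
\emph{Weak-to-strong generalization.}
Feature learning under weak supervision was studied by \citet{moniri}, \citet{oh} and \citet{as}.
We know of no other proof of the last paper's theorem.
From that paper we take the model, the coordinates $(z,D)$, and the Gaussian averaging step in Lemma~\ref{lem:grad}.
Lowering the information exponent by transforming labels appears in \citet{chen} and \citet{lee}, and the expansion in Lemma~\ref{lem:label} follows the idea of \citet{nishikawa}.

\emph{Online SGD and potential functions.}
The decomposition into drift, martingale and discretization error is standard \citep{benarous,tan}.
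The staged analysis of \citet{as} follows \citet{lee} and \citet{oko}.
The first term of \eqref{eq:U} is modeled on the tangent of the angle, which measures progress in the noisy power method and in Oja's algorithm \citep{hardt,jain}.
Bounding a process that has negative drift above a threshold is a classical problem \citep{hajek,pemantle}, and our last-visit argument is a standard device for it.
The new ingredients are the multiplicative drift bound of Lemma~\ref{lem:drift} and the penalty that exploits it.

\section{Problem setting}

\paragraph{Notations.}
Let $h_i=\mathrm{He}_i/\sqrt{i!}$ be the orthonormal Hermite polynomials, and let $\xi\sim\mathcal N(0,1)$.
Expectations of univariate functions are taken at $\xi$.
On the unit sphere, $\sg=(I-ww^\top)\nabla$.
The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log d$, uniformly over neurons.
The target link and the exponent $\alpha$ below are fixed, and $d$ is sufficiently large.

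\subsection{Additive reward model}

\begin{asm}[Reward and task subspaces]\label{asm:reward}
The reward is $\sum_{k=1}^K\pi_k\sigma_k^*(\theta_k^\top x)$.
Each $\theta_k$ is a unit vector in a subspace $V_k\subset\R^d$ of dimension $s=d^\alpha$, $0<\alpha<1$, with orthogonal projection $\Sigma_k$.
For the target task $\kappa$, we have $\pi_\kappa>0$, and $\sigma_\kappa^*$ is an even polynomial of degree $q$ with $\E[\sigma^*_\kappa]=\E[\sigma_\kappa^*h_2]=0$ and $\E[(\sigma_\kappa^*)^2]=1$.
\end{asm}

We abbreviate $\theta=\theta_\kappa$, $\sigma=\sigma_\kappa^*$, $\Sigma=\Sigma_\kappa$ and $\Sigma^\perp=I-\Sigma$.
For a unit vector $w$, put
\[
z=\theta^\top w,\qquad D=\|\Sigma^\perp w\|^2,\qquad\text{so that}\qquad D\le1-z^2\le2(1-z).
\]

\subsection{Weak model}

\begin{asm}[Weak model]\label{asm:weak}
The weak model is $r^w(x)=\frac1{N^w}\sum_{n=1}^{N^w}a_n^w\sigma_n^w(w_n^\top x+b_n^w)$.
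The $\sigma_n^w$ are polynomials of degree $q$ with uniformly bounded coefficients, $\|w_n\|=1$, $\|a^w\|_1=\tilde O(\pi_\kappa N^w)$ and $|b_n^w|=\tilde O(1)$.
Moreover,
\[
\min_n\theta^\top w_n\ge1-\te_w,\qquad
\E_{x\sim\mathcal N(0,I_d)}\bigl|r^w(x)-\pi_\kappa\sigma(\theta^\top x)\bigr|\le\pi_\kappa\varepsilon_w.
\]
\end{asm}

Labels are transformed by $\mathcal T(t)=\bar te^{\bar t}$, where $\bar t$ is $t$ clipped to $[-1/\log d,1/\log d]$.
Fix a temperature with $\log^2d\le\rho=\tilde O(1)$, a range that includes the choice of \citet{as}, and set
\[
\ba_i=\E[\mathcal T(\sigma/\rho)\,h_i].
\]

\subsection{Strong model}

The strong model is $r(x)=\sum_k\frac1{N_k}\sum_{n=1}^{N_k}a_{k,n}\sigma_{k,n}(w_{k,n}^\top x+b_{k,n})$, with unit vectors $w_{k,n}$ and activations of degree $q$.
For a target neuron, suppressing its index $n$, write
\[
\phi=\pi_\kappa^{-1}a_{\kappa,n}\sigma_{\kappa,n}(\cdot+b_{\kappa,n})=\sum_{i=0}^q\beta_ih_i,\qquad
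u_i=i\ba_i\beta_i,\qquad v_i=\sqrt{(i+1)(i+2)}\,\ba_i\beta_{i+2}\quad(i\ge2),
\]
where $\beta_i=0$ for $i>q$.

\begin{asm}[Generative distribution]\label{asm:input}
Inputs are drawn from a mixture $\mu=\sum_k\lambda_k\mu_k$ with $\mu_\kappa=\mathcal N(0,\Sigma)$.
Every $\mu_k$ is supported on $V_k$ and has sub-Gaussian norm $O(1)$.
\end{asm}

\begin{asm}[Initialization and Hermite conditions]\label{asm:init}
The directions of the vectors $\Sigma w^0_{\kappa,n}$ are independent and uniform in $V_\kappa$, and $\|\Sigma^\perp w^0_{\kappa,n}\|^2\le c_r$.
There is a fixed set $\mathcal G$ of $\Theta(N_\kappa)$ target neurons for which $\max_i|\beta_i|=\tilde O(1)$, $|\beta_2|=\tilde\Omega(1)$, and
\begin{equation}\label{eq:signs}
u_2>0,\qquad u_i\ge0\ \text{ and }\ u_i+v_i\ge0\quad(2\le i\le q).
\end{equation}
\end{asm}

The supervision error is $\Err=\varepsilon_w\vee\te_w\vee(1-\lambda_\kappa)$.

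\section{W2S learning}

\begin{algorithm}[h]
\caption{Online SGD on transformed weak labels}\label{alg}
\DontPrintSemicolon
\KwIn{Learning rates $\eta_t\ge0$; shift $y_0=0$ if $\ba_2>0$, and $y_0=1$ if $\ba_2<0$.}
\For{$t=0,\dots,T-1$}{
Draw a fresh $x^t\sim\mu$ and label it by $y(x^t)=\mathcal T\bigl(r^w(x^t)/(\pi_\kappa\rho)\bigr)-y_0$.\;
For all $k,n$, let $w_{k,n}^{t+1}$ be the normalization of $w_{k,n}^t+\eta_tN_\kappa\pi_\kappa^{-1}\,y(x^t)\,\sg_{w_{k,n}}r(x^t)$.\;
}
\end{algorithm}

For $y_0=0$, this is the algorithm of \citet{as}, with the temperature and learning-rate scaling of their Appendix~E made explicit.
We have $\ba_2>0$, and hence $y_0=0$, for every link of degree at most $18$ and every pure Hermite link (Appendix~\ref{app:fail}).
Section~\ref{sec:fail} explains the shift in the remaining case.

\subsection{Main results}

\begin{thm}[W2S feature alignment; informal]\label{thm:main}
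Let Assumptions~\ref{asm:reward}--\ref{asm:init} hold, with $c_r$ and $\Err\sqrt s$ below a suitable $1/\polylog(d)$.
For any $\te\in(0,1)$ with $\te\ge\Err^2\polylog(d)$, Algorithm~\ref{alg} with a constant learning rate and
\[
T=\tilde O\bigl(s\te^{-1}\log^2(s/\te)\bigr)
\]
gives $\theta^\top w^T_{\kappa,n}\ge1-\te$ for $\Theta(N_\kappa)$ neurons, with probability $1-d^{-\omega(1)}-e^{-\Omega(N_\kappa)}$.
\end{thm}

Appendix~\ref{app:main} gives the formal statement and checks that it contains the bound \eqref{eq:old} over the whole original range of $\te$.

\begin{rem*}
At constant accuracy, $\tilde O(s)$ samples suffice even when $\lambda_\kappa<1$.
The floor $\Err^2$ is the natural one.
The teacher $\pi_\kappa\sigma(\theta'^\top x)$ satisfies Assumption~\ref{asm:weak} with errors $O(\Err)$ for every target within distance $\Err$ of $\theta'$, and no direction has alignment $1-o(\Err^2)$ with all these targets.
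\end{rem*}

\subsection{Proof sketch of Theorem~\ref{thm:main}}

A well-initialized neuron starts with $U\le\frac12\log s+O(1)$.
On this sublevel set, $z\gtrsim s^{-1/2}$ and $D\le1/\polylog(d)$.
There the population gradient decreases $U$ at rate $\tilde\Omega(1)$ until $z\ge1-\varepsilon$.
Since $\|\sg U\|\lesssim\sqrt s+\varepsilon^{-1/2}$, a gradient bias of size $\tilde O(\Err)$ removes at most half of this drift.
If $\sum_t\eta_t^2\ll\varepsilon/s$, noise and discretization change $U$ by at most $1/4$ over the entire run.
Thus $U$ stays in the sublevel set and descends to $\log\varepsilon+O(1)$.

\section{Necessity of the corrections}\label{sec:fail}

Our statement corrects the printed one in two places.

First, Assumption~5 of \citet{as} imposes $u_p>0$ and $u_i\ge0$ for $i>p$, where $p>2$ denotes the information exponent of $\sigma$.
In \eqref{eq:signs} we read $p$ as $2$, the information exponent of the transformed label.
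This is how their proof uses the condition, and it is what their explicit initialization provides.

Second, their Appendix~E expands the transformed label from degree $1$, although its mean $\ba_0$ is positive.
The omitted term pulls the neuron toward $V_\kappa$ when $\ba_2>0$, and pushes it away when $\ba_2<0$.
The shift $y_0$ reverses it in the latter case.

\begin{prop}[Failure without the corrections]\label{prop:fail}
Run Algorithm~\ref{alg} with $y_0=0$.
There are instances satisfying the printed hypotheses of \citet[Theorem~1]{as},
\begin{enumerate}[label=(\roman*),nosep]
\item one in which \eqref{eq:signs} holds and $\ba_2<0$,
\item one in which $\ba_2>0$ and $u_2<0$,
\end{enumerate}
with the following property.
For every temperature $\log^2d\le\rho=\tilde O(1)$ and every schedule $\eta_t\ge0$, each target neuron satisfies $\max_{t\le s^{1.55}}|\theta^\top w^t|\le s^{-1/8}$ with probability $1-o(1)$.
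\end{prop}

In particular, only an $o(1)$ fraction of the neurons can align in $\tilde O(s^{3/2})$ steps.

\emph{Proof idea.}
In both instances a regularized ratio $z^{50}/D$ is nearly a supermartingale, whatever the step size.
The proof is in Appendix~\ref{app:fail}, and Theorem~\ref{thm:main} does not depend on it.

\section{Discussion}

\paragraph{Limitations.}
We treat the alignment theorem only, and do not revisit the results of \citet{as} on weak-model training, feature preservation or supervised fine-tuning.
The link must be even, as in their theorem.
Logarithmic factors are not optimized.

\paragraph{Future work.}
It would be useful to know whether a similar potential controls the off-target neurons, and whether the argument extends to the squared loss, under which the neurons interact.

\appendix

\section{Full proof of Theorem~\ref{thm:main}: W2S feature learning}\label{app:main}

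\paragraph{Notations.}
Fix a neuron in $\mathcal G$.
Its update involves no other neuron:
\[
w'=\frac{w+\eta G}{\sqrt{1+\eta^2\|G\|^2}},\qquad G=y(x)\,\phi'(w^\top x)\,(I-ww^\top)x.
\]
Primes on $z$ and $D$ denote their values at $w'$.
The ideal label and the population objective are
\[
f=\mathcal T(\sigma/\rho)-y_0,\qquad F(w)=\E_{x\sim\mu_\kappa}[f(\theta^\top x)\phi(w^\top x)].
\]
Let $m=\lceil\log^2d\rceil$.

\begin{thmformal}[W2S feature alignment; formal]
Under Assumptions~\ref{asm:reward}--\ref{asm:init}, there is $c=1/\polylog(d)$ with the following property.
Let $c_r\le c$ and $\te\in(0,1)$, let the learning rates be deterministic, and suppose that
\begin{equation}\label{eq:hyp}
\Err\le c\,(s^{-1/2}\wedge\te^{1/2}),\qquad
\sum_{t<T}\eta_t\ge c^{-1}\log(s/\te),\qquad
\sum_{t<T}\eta_t^2\le c\,\te/s.
\end{equation}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Given the initialization, each neuron in $\mathcal G$ with $\theta^\top w^0\ge s^{-1/2}$ satisfies $\theta^\top w^T\ge1-\te$ with probability at least $1-d^{-\log d}$.
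\item With probability at least $1-2d^{-\log d}-e^{-\Omega(N_\kappa)}$, this alignment is attained by $\Theta(N_\kappa)$ neurons.
\end{enumerate}
The constant rate $\eta_t=(cT)^{-1}\log(s/\te)$ is admissible for every $T\ge c^{-3}s\te^{-1}\log^2(s/\te)$.
\end{thmformal}

\begin{rem*}[Recovering the original bound]
\citet{as} assume that $\Err$ and the initial $D$ are at most $s^{-1/2}/\polylog(d)$, and that $\te=\tilde\Omega(\Err)$.
Then $\Err^2=\tilde O(s^{-1/2}\te)$, so our conditions on $\Err$ and $c_r$ hold.
Also, $s\te^{-1}\log^2(s/\te)$ is $\tilde O(s\te^{-1})$ if $\te\ge s^{-2}$, and $O(\te^{-2})$ otherwise.
Hence the horizon \eqref{eq:old} is admissible.
The term $e^{-\Omega(N_\kappa)}$ covers the event that too few neurons are well initialized, which their proof conditions away.
Their remaining failure probability is inverse polylogarithmic.
\end{rem*}

\subsection{Nonlinear Transformation of the Teacher Signal}

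\begin{lem}\label{lem:label}
We have $\ba_i=0$ for odd $i$, $\ba_0=(1+o(1))\rho^{-2}$, and $|\ba_2|=\tilde\Omega(1)$.
Consequently, $u_2$ and $v_0:=\sqrt2(\ba_0-y_0)\beta_2$ are both positive and $\tilde\Omega(1)$.
\end{lem}

\begin{proof}
The odd coefficients vanish because $\sigma$ is even.
For fixed $k\ge1$ and all real $t$,
\[
\Bigl|\mathcal T(t)-\sum_{j=1}^k\frac{t^j}{(j-1)!}\Bigr|\lesssim|t|^{k+1}+|t\log d|^{2k+2}.
\]
The first term on the right covers $|t|\le1/\log d$, and the second covers all other $t$.
Substituting $t=\sigma/\rho$ and using $\log d\le\sqrt\rho$ gives
\begin{equation}\label{eq:alpha}
\ba_i=\sum_{j=1}^k\frac{\E[\sigma^jh_i]}{(j-1)!\,\rho^j}+O(\rho^{-k-1}).
\end{equation}
The case $i=0$, $k=2$ gives $\ba_0$.
Let $b=\max_{[-1,1]}|\sigma|$.
For even $j$, the function $\sigma^jh_2$ is at least $-b^j$ everywhere and at least $(2b)^j$ on a fixed half-line.
So $\E[\sigma^jh_2]>0$ for large even $j$.
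Taking the least $k$ with $\E[\sigma^kh_2]\ne0$ gives $|\ba_2|=\Theta(\rho^{-k})$.
Finally, $\beta_2$ has the sign of $\ba_2$ by \eqref{eq:signs}, and so does $\ba_0-y_0$ by the choice of $y_0$.
\end{proof}

\subsection{Gradient Decomposition}

We first compute the population drift, and then compare $G$ with it.

\begin{lem}\label{lem:drift}
There are $\gamma,\delta\in(0,\frac12]$, both $\tilde\Omega(1)$, such that $z\ge0$ and $D\le\delta$ imply
\[
\ip{\sg z}{\sg F}\ge\gamma z(1-z^2),\qquad \ip{\sg D}{\sg F}\le0.
\]
\end{lem}

\begin{proof}
Under $\mu_\kappa$, the Gaussian variables $X=\theta^\top x$ and $Y=w^\top x$ have variances $1$ and $1-D$ and covariance $z$.
Thus $\E[e^{aX-a^2/2}e^{bY-b^2/2}]=e^{abz-b^2D/2}$.
Comparing coefficients of $a$ and $b$ gives every $\E[h_i(X)h_k(Y)]$, and hence
\begin{equation}\label{eq:F}
F=\sum_{i+2j\le q}\E[fh_i]\,\beta_{i+2j}\sqrt{\frac{(i+2j)!}{i!}}\;z^i\,\frac{(-D/2)^j}{j!}.
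\end{equation}
Only even $i$ contribute.
Therefore
\[
A=z^{-1}\partial_zF,\qquad C=z\,\partial_zF-2(1-D)\,\partial_DF
\]
are polynomials in $(z,D)$ with coefficients $\tilde O(1)$.
At $D=0$, condition \eqref{eq:signs} gives
\[
A=\sum_{i\ge2}u_iz^{i-2}\ge u_2,\qquad C=v_0+\sum_{i\ge2}(u_i+v_i)z^i\ge v_0.
\]
Put $\gamma=\frac12\min(u_2,v_0,1)$, which is $\tilde\Omega(1)$ by Lemma~\ref{lem:label}.
Since $A$ and $C$ are $\tilde O(1)$-Lipschitz in $D$, there is $\delta=\tilde\Omega(1)$ such that $A,C\ge\gamma$ whenever $D\le\delta$.

From $\sg z=\theta-zw$ and $\sg D=2(\Sigma^\perp w-Dw)$ we obtain
\[
\|\sg z\|^2=1-z^2,\qquad\ip{\sg z}{\sg D}=-2zD,\qquad\|\sg D\|^2=4D(1-D).
\]
The chain rule now gives
\begin{equation}\label{eq:flow}
\ip{\sg z}{\sg F}=z\,\frac{(1-z^2-D)A+DC}{1-D},\qquad\ip{\sg D}{\sg F}=-2DC.
\end{equation}
Both claims follow because $1-z^2-D\ge0$.
\end{proof}

\begin{lem}\label{lem:grad}
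There is $L=\tilde O(1)$ such that, for all unit vectors $w,v$ and $x\sim\mu$,
\[
\|v^\top G\|_{L^{2m}}\le L,\qquad\bigl\|\,\|G\|\,\bigr\|_{L^{2m}}\le L\sqrt s,\qquad\|\E G-\sg F\|\le L\Err.
\]
\end{lem}

\begin{proof}
Under each $\mu_k$, for $j\ge2$, unit linear forms in $x$ have $L^j$ norm $O(\sqrt j)$.
Summing over a basis of $V_k$ shows that $\|x\|$ has $L^j$ norm $O(\sqrt{js})$.
Since $|y|\le2$ and $|\phi'(t)|\le\tilde O(1)(1+|t|)^q$, Cauchy--Schwarz gives the two moment bounds under each $\mu_k$, and so under $\mu$.
It also follows that $\|\E_\mu G-\E_{\mu_\kappa}G\|=\tilde O(1-\lambda_\kappa)$.

Let $P(x)=\pi_\kappa^{-1}r^w(x)-\sigma(\theta^\top x)$.
The map $\mathcal T$ is $2$-Lipschitz, so $|y(x)-f(\theta^\top x)|\le2|P(x)|$.
Cauchy--Schwarz in each direction gives $\|\E_{\mu_\kappa}G-\sg F\|\le\tilde O(1)\|P\|_{L^2(\mu_\kappa)}$.

To bound this norm, write $x=\Sigma g$ with $g\sim\mathcal N(0,I_d)$, and let $\bar P(x)=\E[P(g)\mid x]$.
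Jensen's inequality and Lemma~\ref{lem:hyper} give $\|\bar P(x)\|_{L^2}\le\|P(g)\|_{L^2}\le3^q\varepsilon_w$.
We have $\theta^\top g=\theta^\top x$, while $w_n^\top(g-x)$ is a centered Gaussian independent of $x$, with variance $\tau_n=\|\Sigma^\perp w_n\|^2\le2\te_w$.
By Taylor's formula,
\[
\bar P(x)-P(x)=\frac1{\pi_\kappa N^w}\sum_na_n^w\sum_{1\le j\le q/2}\frac{(\tau_n/2)^j}{j!}\,(\sigma_n^w)^{(2j)}(w_n^\top x+b_n^w),
\]
which has $L^2$ norm $\tilde O(\te_w)$.
Hence $\|P\|_{L^2(\mu_\kappa)}=\tilde O(\Err)$.
\end{proof}

\subsection{The Potential}

Set $\Lambda=\delta^{-1}\log s$ and $\varepsilon=\te/(e^3\Lambda)$.
Define $U$ by \eqref{eq:U} on $\{z>0\}$, and let
\[
\mathcal R=\{w:\ z>0,\ U(w)\le\tfrac12\log s+3\},\qquad U_*=\log\varepsilon+2.
\]
From now on, $c$ is a sufficiently small inverse polynomial in $L,m,\Lambda,\gamma^{-1}$.
These four quantities are $\tilde O(1)$ and do not depend on $\te$ or $T$.

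\begin{lem}\label{lem:pot}
Assume \eqref{eq:hyp} and let $w\in\mathcal R$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have $1/z\le21\sqrt s$, $D\le\delta$, and $\|\sg U\|\le\varepsilon^{-1/2}+22\sqrt s$.
\item We have $\ip{\sg U}{\E G}\le\gamma/4$. If $U(w)>U_*$, then $\ip{\sg U}{\E G}\le-\gamma/4$.
\item Let $R=2\varepsilon^{-1}\|G\|^2+(\theta^\top G/z)^2$. If $\eta^2R\le1/4$, then $z'>0$ and
\[
U(w')\le U(w)+\eta\ip{\sg U}{G}+\eta^2R.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) On $\mathcal R$ we have $\frac{1-z}{z}e^{\Lambda D}\le e^3\sqrt s$.
This gives the bound on $1/z$.
As $D\le2(1-z)$, it also gives $De^{\Lambda D}\le2e^3\sqrt s<\delta s=\delta e^{\Lambda\delta}$, so $D\le\delta$.
Finally,
\[
\sg U=-\Bigl(\frac1{1+\varepsilon-z}+\frac1z\Bigr)\sg z+\Lambda\sg D,\qquad
\|\sg U\|\le\frac{\sqrt{2(1-z)}}{\varepsilon+1-z}+\frac1z+\Lambda\le\varepsilon^{-1/2}+22\sqrt s.
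\]

(ii) By (i), Lemma~\ref{lem:grad} and \eqref{eq:hyp}, the bias contributes at most $L\Err\|\sg U\|\le\gamma/4$.
Lemma~\ref{lem:drift} therefore gives
\[
\ip{\sg U}{\E G}\le-\gamma\,\frac{1-z}{\varepsilon+1-z}+\frac\gamma4.
\]
This is at most $-\gamma/4$ if $1-z\ge\varepsilon$.
If $1-z<\varepsilon$, then $U(w)\le\log(4\varepsilon)+2\Lambda\varepsilon\le U_*$.

(iii) The hypothesis gives $|\eta\theta^\top G/z|\le1/2$, so $z'>0$.
Normalization moves $w+\eta G$ by at most $\eta^2\|G\|^2/2$.
Using $\log(1+t)\le t$, and $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, we get
\begin{align*}
\log\frac{1+\varepsilon-z'}{1+\varepsilon-z}&\le\frac{z-z'}{1+\varepsilon-z}\le-\frac{\eta\theta^\top G}{1+\varepsilon-z}+\frac{\eta^2\|G\|^2}{2\varepsilon},\\
\log\frac z{z'}&\le-\frac{\eta\theta^\top G}{z}+\Bigl(\frac{\eta\theta^\top G}{z}\Bigr)^2+\frac{\eta^2\|G\|^2}2,\\
\Lambda(D'-D)&\le\Lambda\bigl(\|\Sigma^\perp(w+\eta G)\|^2-D\bigr)\le\eta\Lambda\ip{\sg D}{G}+\Lambda\eta^2\|G\|^2.
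\end{align*}
Add the three lines, and use $G\perp w$ and $1\le\Lambda\le1/\varepsilon$.
\end{proof}

\subsection{Alignment}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $U_t,G_t,R_t$ be the values at step $t$, and let $\E_t$ be expectation given the past.
The initialization gives $U_0\le\log(2\sqrt s)+\Lambda c\le\frac12\log s+2$.
Collect all the errors of the run in one random variable:
\[
\Xi=2\max_{t\le T}|M_t|+\sum_{t<T}\mathbf 1_{\{w^t\in\mathcal R\}}\eta_t^2R_t,\qquad
M_t=\sum_{j<t}\mathbf 1_{\{w^j\in\mathcal R\}}\eta_j\ip{\sg U(w^j)}{G_j-\E_jG_j}.
\]
Put $S=(s/\varepsilon)\sum_t\eta_t^2$, so that $S\le e^3\Lambda c$.
By Lemmas~\ref{lem:grad} and \ref{lem:pot}(i), on $\mathcal R$ the variables $\ip{\sg U}{G}$ and $R$ have $L^m$ norms $O(L\sqrt{s/\varepsilon})$ and $O(L^2s/\varepsilon)$.
Lemma~\ref{lem:bdg} and the triangle inequality give
\[
\|\Xi\|_{L^m}=O\bigl(mL\sqrt S+L^2S\bigr)\le\frac1{4e}.
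\]
By Markov's inequality, $\Xi\le1/4$ with probability at least $1-e^{-m}\ge1-d^{-\log d}$.

On this event, we show by induction on $t\le T$ that $\theta^\top w^t>0$ and
\begin{equation}\label{eq:descent}
U_t\le\max\Bigl\{U_0-\frac\gamma4\sum_{j<t}\eta_j,\ U_*\Bigr\}+1.
\end{equation}
The claim holds at $t=0$, and at any time it implies $w^t\in\mathcal R$.
Suppose it holds before time $t$.
Each earlier step has $\eta_j^2R_j\le\Xi\le1/4$, so Lemma~\ref{lem:pot}(iii) applies to it.
Hence $\theta^\top w^t>0$, and for every $t_0<t$,
\[
U_t\le U_{t_0}+\sum_{j=t_0}^{t-1}\eta_j\ip{\sg U(w^j)}{\E_jG_j}+\frac14.
\]
If $U_j>U_*$ for all $j<t$, take $t_0=0$ and apply Lemma~\ref{lem:pot}(ii).
Otherwise, let $t_0$ be the last $j<t$ with $U_j\le U_*$.
Then only the first term of the sum can be positive, and it is at most $\eta_{t_0}\gamma/4\le1/4$.
In both cases \eqref{eq:descent} follows.

By \eqref{eq:hyp}, $\frac\gamma4\sum_{t<T}\eta_t\ge\log(s/\varepsilon)$.
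So $U_T\le U_*+1$, and $1-\theta^\top w^T\le e^{U_T}\le e^3\varepsilon\le\te$.

(ii) If $\tilde w$ is a uniform unit vector in $V_\kappa$, then $\sqrt s\,\theta^\top\tilde w$ converges in law to $\xi$.
Since $\|\Sigma w^0\|\ge1/2$ and $\mathbb P(\xi\ge2)>1/50$, each neuron has $\theta^\top w^0\ge s^{-1/2}$ with probability at least $1/50$.
By Hoeffding's inequality, at least $|\mathcal G|/100$ neurons of $\mathcal G$ do so, except with probability $e^{-\Omega(N_\kappa)}$.
By (i) and Markov's inequality, at least half of these align, except with probability $2d^{-\log d}$.
\end{proof}

\section{Full proof of Proposition~\ref{prop:fail}: necessity of the corrections}\label{app:fail}

\subsection{The Instances}

Take $K=2$, $\kappa=1$, $V_2\perp V_1$, $\mu_2=\mathcal N(0,\Sigma_2)$, and the exact teacher $r^w(x)=\pi_1\sigma(\theta^\top x)$.
All target neurons share one activation and start uniformly on the unit sphere of $V_1$.
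Let $A=z^{-1}\partial_zF$ and $B=-2\partial_DF$.
The identities \eqref{eq:alpha}, \eqref{eq:F} and \eqref{eq:flow} require no sign condition.

\emph{Instance (i).}
Let $\lambda_2=s^{-0.6}$.
Choose a bounded even function of unit $L^2$ norm that is supported on $0.996\le|\xi|\le0.999$ and is orthogonal to $h_0$ and $h_2$.
Polynomials are dense in $L^2$ of the Gaussian measure weighted by $1+\xi^2$.
So we may approximate this function by an even polynomial, remove the small $h_0$ and $h_2$ components, perturb, and normalize.
This gives an admissible link with
\[
\chi:=\E[\xi^2\sigma^2]\in(0.99,1),\qquad\sigma(0)\ne0,\qquad\E[\sigma h_i]\ne0\quad(i=4,6,\dots,q).
\]
By \eqref{eq:alpha}, $\ba_0\sim\rho^{-2}$ and $\sqrt2\,\ba_2\sim-(1-\chi)\rho^{-2}$.
Let $\beta_0=\beta_1=1$, $\beta_2=-1$, and $|\beta_i|=\tau^{i-2}$ for $3\le i\le q$, where $\beta_i$ has the sign of $\E[\sigma h_i]$ for even $i\ge4$.
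For a small fixed $\tau>0$, we have $\phi'(0)\ne0$, and $u_i>0$ and $|v_i|\le u_i/2$ for all even $2\le i\le q$.
Thus \eqref{eq:signs} and the printed conditions hold, including the printed margin $1-v_2/u_2=\tilde\Omega(1)$.
By \eqref{eq:F}, uniformly over $|z|\le s^{-1/8}$ and all $D$,
\[
A=\sqrt2(1-\chi)\rho^{-2}\bigl(1+O(\tau)+o(1)\bigr),\qquad B=-\sqrt2\rho^{-2}\bigl(1+O(\tau)+o(1)\bigr).
\]
Hence $0<50A\le-B\le1$ in this region.

\emph{Instance (ii).}
Let $\lambda_2=0$, so that $D=0$ at all times.
Let $\sigma=h_4$ and $(\beta_0,\dots,\beta_4)=(1,1,-1,1,1)$.
Then $\ba_2,\ba_4>0$, and $\sigma(0)\phi'(0)\ne0$.
The printed conditions hold with $p=4$, because $u_4>0$, $u_2+v_2=(\sqrt{12}-2)\ba_2>0$ and $1-v_2/u_2=1+\sqrt3$.
However, $A=-2\ba_2+O(z^2)<0$ for $|z|\le s^{-1/8}$.

\subsection{An Approximate Supermartingale}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Put $\nu=s^{-4}$, $W=z^{50}/(D+\nu)$, $W_*=(2s^{-1/4})^{50}/\nu=O(s^{-8.5})$ and $\ell=\log s$.
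We claim that, for $|z|\le s^{-1/8}$ and every $\eta\ge0$,
\begin{equation}\label{eq:super}
\E W'\le(1+s^{-1.55})W+2W_*.
\end{equation}
This suffices.
With probability $1-o(1)$, a neuron starts with $|z|\le s^{-1/4}$, and hence with $W\le W_*$.
Stop it when $|z|>s^{-1/8}$, at which point $W\ge s^{-6.25}/2$.
By \eqref{eq:super} and Markov's inequality, this happens within $s^{1.55}$ steps with probability $O(s^{1.55-8.5+6.25})=o(1)$.

To prove \eqref{eq:super}, let $\Omega_0$ be the event that $|\theta^\top x|,|w^\top x|\le\ell$ and $s/2\le\|(I-ww^\top)x\|^2\le2s$.
Under $\mu_2$, require also that $|w^\top x|\le\ell\sqrt D$.
The complement has probability $s^{-\omega(1)}$.
Since $W'\le s^4$, restricting the expectations below to $\Omega_0$ changes them by $o(W_*)$, and we work on $\Omega_0$.

The update rotates $w$ by the angle $\psi=\arctan(\eta\|G\|)$.
So $w'$ equals $\zeta w$ plus a multiple of $x$, where
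\[
\zeta=\cos\psi+O(|w^\top x|s^{-1/2}\sin\psi),\qquad z'=z\cos\psi+O(\ell s^{-1/2}\sin\psi).
\]
If $|z|\le s^{-1/4}$, then $W'\le W_*$, so assume $|z|\ge s^{-1/4}$.
Under either mixture component, $\theta^\top x$ and $w^\top x$ both lie in a small fixed neighborhood of $0$ with probability bounded below.
Since $\sigma(0)\phi'(0)\ne0$,
\begin{equation}\label{eq:angle}
\sin^2\psi\gtrsim\min(1,\eta^2s/\rho^2)\quad\text{with probability }\Omega(1).
\end{equation}

\emph{Inputs from $\mu_2$.}
Here $z'=\zeta z$ and $1-D'=\zeta^2(1-D)$, with $\zeta^2\le1-\frac12\sin^2\psi+O(D\ell^2/s)$.
Thus $W'\le(1+O(\ell^2/s))W$.
If $D<\nu$ and $\eta\ge s^{-2}$, then on the event in \eqref{eq:angle} we have $D'\ge1-\zeta^2\ge3\nu$, and so $W'\le W/2$.

\emph{Inputs from $\mu_1$, with $\eta>s^{-2/3}$.}
Here $D'=\zeta^2D$.
If $|z'|\le2s^{-1/4}$, then $W'\le W_*$.
Otherwise $\cos\psi\ge s^{-1/8}$, and both $z'/z$ and $\zeta$ equal $(1+O(\ell s^{-1/4}\tan\psi))\cos\psi$, where the relative error is $o(1)$.
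In that case
\[
\frac{W'}W\le\Bigl(\frac{z'}z\Bigr)^{50}\max(1,\zeta^{-2})\le\cos^2\psi+O(\ell s^{-1/4}\sin\psi)\le1-\tfrac12\sin^2\psi+O(\ell^2s^{-1/2}).
\]
By \eqref{eq:angle}, $\E\sin^2\psi\gtrsim s^{-1/3}\rho^{-2}$.
Hence $\E_{\mu_1}W'\le W+(1+o(1))W_*$.

\emph{Inputs from $\mu_1$, with $\eta\le s^{-2/3}$.}
Let $g=y(x)\phi'(w^\top x)$, so that $\eta^2g^2s/2\le\eta^2\|G\|^2=o(1)$.
Taylor expansion gives
\begin{align*}
W'&\le\frac{(z+\eta\theta^\top G)^{50}}{D(1-\eta g\,w^\top x)^2+\nu}\cdot\frac1{1+\eta^2\|G\|^2}\\
&\le W\bigl(1+\eta\ip{\sg\log W}{G}+O(\eta^2g^2\ell^2\sqrt s)\bigr)\bigl(1-\tfrac14\eta^2g^2s\bigr)
\le W\bigl(1+\eta\ip{\sg\log W}{G}\bigr).
\end{align*}
We have $\E_{\mu_1}G=\sg F$, and \eqref{eq:flow} gives
\[
\ip{\sg\log W}{\sg F}=50\bigl[(1-z^2)A+DB\bigr]+\frac{2D}{D+\nu}\bigl[z^2A+(1-D)B\bigr].
\]
In instance (ii) this is negative.
In instance (i) it is always at most $50A\le1$, and it is at most $50A+B\le0$ when $D\ge\nu$.

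These bounds prove \eqref{eq:super} except in instance (i) with $D<\nu$ and $s^{-2}\le\eta\le s^{-2/3}$.
In that case $\mu_1$ adds at most $s^{-2/3}W$ to the expectation, while $\mu_2$ subtracts $\Omega(\lambda_2W)=\Omega(s^{-0.6}W)$.
So \eqref{eq:super} holds there too.
\end{proof}

\begin{rem*}[Links that need no shift]
By \eqref{eq:alpha}, $\ba_2>0$ whenever $\E[\sigma^2(\xi^2-1)]>0$.
In the basis $h_4,h_6,\dots$, this quadratic form is tridiagonal, with entries $2i$ at $(i,i)$ and $\sqrt{(i+1)(i+2)}$ at $(i,i+2)$.
It is therefore positive on each $h_i$.
Its elimination pivots satisfy $p_4=8$ and $p_{i+2}=2(i+2)-(i+1)(i+2)/p_i$.
To two decimals, $p_4,\dots,p_{18}$ are $8$, $8.25$, $9.21$, $10.23$, $11.10$, $11.60$, $11.31$, $8.94$.
So the form is positive definite for $q\le18$.
\end{rem*}

\section{Technical lemmas}

\begin{lem}[Burkholder--Doob inequality]\label{lem:bdg}
If $(M_t)$ is a real martingale with $M_0=0$ and $m\ge2$, then
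\[
\Bigl\|\max_{t\le T}|M_t|\Bigr\|_{L^m}\le m\Bigl(\sum_{t<T}\|M_{t+1}-M_t\|_{L^m}^2\Bigr)^{1/2}.
\]
\end{lem}

\begin{proof}
Doob's inequality bounds the left side by $\frac m{m-1}\|M_T\|_{L^m}$.
The square-function inequality of \citet{burkholder} states that $\|M_T\|_{L^m}\le(m-1)\|(\sum_t(M_{t+1}-M_t)^2)^{1/2}\|_{L^m}$.
Apply the triangle inequality in $L^{m/2}$.
\end{proof}

\begin{lem}[Norms of Gaussian polynomials]\label{lem:hyper}
If $P$ is a polynomial of degree at most $q$ in a standard Gaussian vector, then $\|P\|_{L^2}\le3^q\|P\|_{L^1}$.
\end{lem}

\begin{proof}
Hypercontractivity gives $\|P\|_{L^4}\le3^{q/2}\|P\|_{L^2}$ \citep[Chapter~5]{janson}, and H\"older's inequality gives $\|P\|_{L^2}^3\le\|P\|_{L^1}\|P\|_{L^4}^2$.
\end{proof}

\end{document}
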